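# What Survives in a Deep Quantized Network: The Capacity–Depth Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized network with $N$-level activations forgets the correlation between its inputs within a depth scale $\xi$. We ask how much of the input itself is still present far beyond that depth. For networks of width $n$ with odd activations, the answer is a positive constant per neuron, given by a shortest path problem. This capacity is the same at all depths $1\ll L\le e^{o(n)}$, and the range cannot be extended to exponential depth. Capacity competes with signal propagation. With evenly spaced levels and the initialization that maximizes $\xi$, fewer than $1.59$ bits per neuron survive, for all large $N$. Among activations with $\xi\ge N^{\alpha}$, the largest capacity is asymptotically $\kappa(1-\alpha/2)\log N$, where $\kappa=0.440\ldots$ is explicit.

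## 1 Introduction

Activations are quantized to save memory: a layer of $n$ neurons with $N$ levels each occupies $n\log_2N$ bits. Blumenfeld, Gilboa and Soudry [1] showed that this saving limits depth. At initialization, the correlation between two inputs decays over a number of layers $\xi$ that is finite for every quantized activation. They recommend the initialization that makes $\xi$ largest.

Losing correlations is different from losing the input. A random permutation of the hidden states destroys correlations and keeps all the information. A quantized network loses information only when two inputs reach exactly the same hidden state. The infinite slope of the correlation map at $C=1$, which [1] identifies as the obstacle to signal propagation, pushes nearby states apart and so works against such collisions. How many of the $n\log_2N$ bits still describe the input far beyond depth $\xi$? And does the initialization that propagates signals best also keep the most bits?

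In this paper,

- We determine (Theorem 1) the number of bits that survive, at every diverging depth that is subexponential in the width, and show that fewer survive at exponential depth.
- We show (Theorem 2) that under the initialization of [1] this number stays bounded, per neuron, as $N\to\infty$.
- We find (Theorem 3) the sharp trade-off between capacity, depth scale and quantization level. In particular, as $N\to\infty$ the best staircase activation retains about $44\%$ of its bits.

## 2 Related work

The mean field theory of signal propagation was developed in [2, 3] and applied to quantized activations in [1]. Deep random sign networks are also studied in [4, 5], through the correlations and the output law of a limited set of inputs. The entropy of a layer depends on exponentially many inputs at once.

Formulas for the mutual information of random multi-layer models were proposed in [6, 7]. They were proved for one layer in [8], for two layers in [9], and for any fixed number of smooth layers by Chen and Xia [10]. We use [10] as a starting point. These results take the width to infinity at fixed depth, and their $o(n)$ errors cannot be summed over a growing number of layers. Matzberger and Prochno [11] treat growing depth for a different problem, worst-case recovery from the noisy output of a ReLU network.

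The closest work on long times is that of Bastolla and Parisi [12]. In the annealed approximation of a recurrent sign network, they find that two trajectories collide at a rate of about $e^{-0.4554n}$ per step. This rate is averaged over the weights and the inputs, whereas entropy is governed by the preimage of a typical output under typical weights.

Our proofs borrow the idea of a quasi-potential from [13] and the blowing-up argument from [14]. The constant $\frac12\log(\pi e/6)$ in Theorem 2 is the redundancy of uniform quantization found in [15]. Theorem 3 is similar in spirit to the finding that the attractor dimension of a chaotic rate network is a limited fraction of its size [16].

## 3 Preliminaries: correlations and information

### 3.1 Signal propagation in quantized networks

Logarithms are natural, and $G,U,V,Z$ are independent standard Gaussians with density $\varphi$ and distribution function $\Phi$. On $\mathbb R^n$ we write $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$, and $|x|$ is the Euclidean norm.

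A *staircase* $\phi$ is a nondecreasing right-continuous step function, odd away from its jumps, whose set of values $S$ has size $N\ge2$. The network is

$$x^{(l)}=\phi\big(W_lx^{(l-1)}\big),\qquad l=1,\dots,L, \tag{1}$$

where the $n\times n$ matrices $W_l$ have independent $\mathcal N(0,1/n)$ entries. We call $\phi$ *admissible* if $Q=1$ is a stable fixed point of the variance map $Q\mapsto\mathbb E\phi(\sqrt QG)^2$:

$$\mathbb E\phi(G)^2=1,\qquad \chi_q:=\tfrac12\mathbb E\big[(G^2-1)\phi(G)^2\big]<1. \tag{2}$$

A bias-free network with activation $\psi$, weight variance $\sigma_w^2/n$ and a linearly stable fixed point $Q^*>0$ takes this form with $\phi(u)=\sigma_w\psi(\sqrt{Q^*}u)/\sqrt{Q^*}$. Choosing $\phi$ therefore includes choosing the initialization.

The correlation map is $\mathcal M(C)=\mathbb E\phi(u_1)\phi(u_2)$, for standard Gaussians with correlation $C$. By the Hermite expansion it is an odd power series with nonnegative coefficients that sum to one. Its slope at zero and the depth scale are

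$$\chi=(\mathbb E\,G\phi(G))^2\in(0,1),\qquad \xi=-1/\log\chi .$$

We also write $R_\chi=\frac12\log\frac1{1-\chi}$. Note that $\xi\le\frac1{1-\chi}\le\xi+1$.

Unless stated otherwise, $x^{(0)}$ has independent coordinates distributed as $\phi(G)$, and $\nu$ denotes its law. Our object of study is the information in layer $L$, given the weights:

$$H_L=I\big(x^{(0)};x^{(L)}\mid W\big)=H\big(x^{(L)}\mid W\big).$$

It is nonincreasing in $L$.

### 3.2 The cost of moving against the correlation map

For $q,q'\in[0,1]$ and $r\ge0$, let $X=\phi(\sqrt q\,V+\sqrt{1-q}\,U)$ and define

$$J(q,r)=I\big(X;\sqrt rX+Z\mid V\big),\qquad \Lambda(q,q')=\sup_{r\ge0}\Big[J(q,r)-\frac r2(1-q')\Big]. \tag{3}$$

We regard $\Lambda(q,q')$ as the cost of a step from correlation $q$ to correlation $q'$. The cheapest paths from the stable fixed point $0$ to the unstable fixed point $1$ cost

$$h_K=\inf\Big\{\sum_{l=0}^K\Lambda(q_{l-1},q_l):\ q_{-1}=0,\ q_K=1\Big\},\qquad h_\infty=\inf_Kh_K. \tag{4}$$

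We call $h_\infty$ the *capacity* of $\phi$.

**Lemma 1.**

*(a) $J$ is continuous, concave and nonincreasing in $q$, and concave and nondecreasing in $r$.*

*(b) $\Lambda$ is nonnegative, nonincreasing in $q$ and nondecreasing in $q'$. It vanishes exactly when $q'\le\mathcal M(q)$. The sequence $h_K$ is nonincreasing, and $h_\infty\ge\Lambda(q,q)>0$ for every $q\in(0,1)$.*

*(c) Let $\ell(t)=t-1-\log t$ for $t\le1$ and $\ell(t)=0$ for $t>1$. Then*

$$\Lambda(q,q')\le\frac12\ell\Big(\frac{1-q'}{1-\chi q}\Big),\qquad \Lambda(q,1)=H(X\mid V)\le H(\phi(G))+\frac12\log(1-\chi q). \tag{5}$$

Proof: See Appendix A.

Taking $q=1$ in the second bound gives $R_\chi\le H(\phi(G))\le\log N$.

## 4 Information propagation with quantized activations

### 4.1 Warm-up: sign activations

For $\phi=\mathrm{sign}$ we have $\chi=2/\pi$, so $\xi<3$ [1]. The path $0\to1$ costs $\log2$, the entropy of an input bit. The path $0\to\frac12\to1$ is cheaper. By (5), its first step costs at most $\frac12\log2-\frac14$. At $q=\frac12$ the probability $\mathbb P(X=1\mid V)$ is uniform on $[0,1]$, so the second step costs exactly $\frac12$. Hence

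$$0<h_\infty\le\tfrac12\log2+\tfrac14<0.87\text{ bits}.$$

The next theorem shows that a sign network loses a fixed fraction of its information in its early layers, and then essentially stops losing it.

### 4.2 General quantized activations

**Theorem 1.** *Let $\phi$ be admissible and let $n\to\infty$.*

*(i) If $L\to\infty$ and $\log L=o(n)$, then $H_L/n\to h_\infty$.*

*(ii) In the same regime, let $x^{(0)}$ be a uniformly chosen member of a data set of size $\lceil e^{nR}\rceil$. A decoder knows the weights and the data set, and must identify the member from $x^{(L)}$.*

- *If $R<h_\infty$ and the members are independent samples of $\nu$, some decoder succeeds with probability tending to $1$.*
- *If $R>h_\infty$, every decoder succeeds with probability tending to $0$. This holds for any data set, independent of the weights, with $\|x^{(0)}\|\to1$ in probability.*

*(iii) There is $\lambda_0>0$ such that $\limsup H_L/n\le h_\infty-\lambda$ whenever $0<\lambda\le\lambda_0$ and $L\ge e^{\lambda n}$.*

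Proof: See Appendices B–E.

The main difficulty is to prevent errors from accumulating with depth. Two trajectories that collide must first climb from a correlation near $0$ to one near $\pm1$, and a slow climb is too unlikely to matter. At the foot of the climb we condition on one trajectory and average over the rest of a single weight matrix. This replaces the other trajectory by a fresh sample of $\nu$, whatever its history. Each possible collision time thus gives a problem of bounded depth. We solve that problem with exponentially small failure probability, which allows a union bound over $e^{o(n)}$ layers.

## 5 The capacity–depth trade-off

### 5.1 Constant-spaced activations

Let $\psi_\Delta$ be the staircase with jumps of height $\Delta$ at the points $\Delta(i-N/2)$, $1\le i<N$. Let $\phi_N^*$ be $\psi_\Delta$ normalized to unit second moment, with $\Delta$ chosen to maximize $\chi$. This is the optimally initialized constant-spaced activation of [1]. Below, $\gamma_E$ is Euler's constant.

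**Theorem 2.** *(i) For every admissible $\phi$ and every $K\ge1$,*

$$h_K\le H(\phi(G))-R_\chi+\frac32-\gamma_E+\frac{R_\chi^2+2R_\chi\log(K+1)}K. \tag{6}$$

*(ii) For large $N$, the activation $\phi^*_N$ is admissible, and $H(\phi_N^*(G))\sim\log N$. If $N\to\infty$ and $K/\log^2N\to\infty$, then for an absolute constant $c>0$,*

$$c\le h_\infty\le h_K\le\frac32-\gamma_E+\frac12\log\frac{\pi e}6+o(1).$$

*The constant on the right is less than $1.59$ bits.*

Proof: See Appendix F.

Since $R_\chi$ is the Gaussian rate–distortion function at distortion $1-\chi$, the difference $H(\phi(G))-R_\chi$ measures how inefficient $\phi$ is as a quantizer. By (6), an efficient quantizer cannot have a large capacity.

### 5.2 The best staircase

Uneven spacing can do much better. Define

$$c_0=\max_{y>0}\frac{\log(1+y^2)}y=0.8047\ldots,\qquad \kappa=\frac{e\,c_0^2}4=0.440\ldots \tag{7}$$

**Theorem 3.** *There is an absolute constant $c$ such that every admissible $\phi$ with $N$ levels satisfies*

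$$h_\infty\le\kappa T+c\,(1+T^{6/7}),\qquad\text{where } T=\log N-R_\chi\le\log\frac N{\sqrt\xi}. \tag{8}$$

*The bound is sharp. For each $\alpha\in[0,2)$, the supremum of $h_\infty$ over admissible activations with at most $N$ levels and $\xi\ge N^\alpha$ is*

$$\big(\kappa(1-\alpha/2)+o(1)\big)\log N .$$

Proof: See Appendix G.

The activations that attain the bound alternate between flat pieces and finely quantized ramps, with the ramps covering about $55\%$ of the range. At a coarse scale they are nearly linear, so they propagate correlations. At a fine scale they expand mean square distances, so they resist collisions.

## 6 Discussion

For the constant-spaced networks of [1], three depths now play a role. Once the depth is much larger than $\log^2N$, the information per neuron has fallen from $\log N$ to a constant. Correlations disappear much later, at $\xi=N^{2-o(1)}$ by (15). A positive constant amount of information then remains at all subexponential depths. Theorem 3 describes how precision can be divided between the two goals: to leading order, a depth scale $\xi$ uses $\frac12\log_2\xi$ bits per neuron, and a fraction $\kappa$ of the remaining bits can survive.

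The results concern noiseless networks at initialization, with odd activations and no biases. The width tends to infinity before $N$ does. The decoder in Theorem 1 is an exhaustive search, so we make no claim that training can use the surviving information. At exponential depth we prove only an upper bound, and the exact value of $H_L/n$ there remains open.

# Appendix

In Appendices B–E, constants may depend on $\phi$ and on parameters fixed before $n\to\infty$. We write $f_K$ for the map computed by $K$ layers, $\nu_K$ for the image of $\nu$ under $f_K$, and $\bar\phi=2\max|\phi|$.

## A Proof of Lemma 1

(a) Let $X'$ be $X$ with $U$ replaced by an independent copy $U'$. Then

$$J(q,r)=-\mathbb E\log\mathbb E_{U'}\exp\Big(\sqrt rZ(X'-X)-\frac r2(X'-X)^2\Big), \tag{9}$$

so $J$ is continuous by dominated convergence. By [17], $\partial_rJ$ is half the minimum mean square error of estimating $X$ from $V$ and $\sqrt rX+Z$. It is nonnegative, nonincreasing in $r$, and equal to $\frac12\mathbb E\operatorname{Var}(X\mid V)=\frac12(1-\mathcal M(q))$ at $r=0$.

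Concavity in $q$ is known [8], and we include a short argument. For a Brownian motion $B$ and $Y=\sqrt r\phi(B_1)+Z$, we have $J(q,r)=I(B_1;Y)-I(B_q;Y)$. Split $B_1$ into $m$ i.i.d. increments $\beta_i$. By independence and exchangeability,

$$I(B_{(k+1)/m};Y)-I(B_{k/m};Y)=I(\beta_m;Y,\beta_1,\dots,\beta_k).$$

This is nonnegative and nondecreasing in $k$, which proves (a). The argument also applies to bounded smooth activations.

(b) The claims on $\Lambda$ follow from (a) and the slope at $r=0$. Since $\Lambda(1,1)=0$, the sequence $h_K$ is nonincreasing. Every path has a step with $q_{l-1}\le q<q_l$, which costs at least $\Lambda(q,q)$. This is positive because $\mathcal M(q)<q$.

(c) The Gaussian capacity bound, Jensen's inequality and $\mathcal M(q)\ge\chi q$ give $J(q,r)\le\frac12\log(1+r(1-\chi q))$. Optimizing over $r$ gives the first bound. As $r\to\infty$, $J(q,r)$ increases to $H(X\mid V)=H(\phi(G))-I(X;V)$. The best linear estimate of $V$ from $X$ has mean square error $1-\chi q$, so $I(X;V)\ge-\frac12\log(1-\chi q)$. ∎

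## B Estimates at finite width

### B.1 Stability under perturbations

A *$\tau$-modification* of $\phi$ is a function $\tilde\phi$, bounded by $\bar\phi$, that equals $\phi$ at distance more than $\tau$ from the jumps. A *$\tau$-perturbed trajectory from $y$* is a sequence such that, for some $\tau$-modification,

$$\|\tilde y^{(0)}-y\|\le\tau,\qquad \tilde y^{(l)}=\tilde\phi(z^{(l)}),\qquad \|z^{(l)}-W_l\tilde y^{(l-1)}\|\le\tau .$$

**Lemma 2.** *For all $K$ and $\delta>0$ there is $\tau>0$ such that, with probability $1-O(e^{-n})$, every $\tau$-perturbed trajectory from every $y\in S^n$ satisfies $\|\tilde y^{(K)}-f_K(y)\|\le\delta$. With the same probability, a standard Gaussian vector $g$ satisfies $\|\phi(z)-\phi(g)\|\le\delta$ whenever $\|z-g\|\le\tau$.*

*Proof.* The coordinates of $Wy$ are i.i.d. $\mathcal N(0,\|y\|^2)$. For small $t$, each lies within $t$ of a jump with probability at most $ct$, uniformly in $y\in S^n$. Indeed, if $0\notin S$, the variance is bounded below. If $0\in S$, then $0$ is not a jump, and every centered Gaussian density is at most $1/|u|$ at $u$.

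Fix $\gamma>0$. The probability that some $Wy$ has more than $\gamma n$ such coordinates is at most $N^n2^n(ct)^{\gamma n}$, which is below $e^{-n}$ for small $t$. Also $\|W\|_{\rm op}\le4$ with probability at least $1-e^{-n}$.

Assume both good events, and let $\|\tilde y-y\|\le\delta'$ and $\|z-W\tilde y\|\le\tau\le t/2$. Then $\tilde\phi(z)$ and $\phi(Wy)$ differ in at most a fraction $\gamma+4(4\delta'+\tau)^2/t^2$ of the coordinates. This can be made as small as we wish by choosing $\gamma$, then $t$, then $\delta'$ and $\tau$. Choose the tolerances backwards from layer $K$. The claim about $g$ follows in the same way. ∎

The same estimate shows that, for $y,y'\in S^n$ with $\|y-y'\|\le\delta$ and $\delta$ small (take $t=\sqrt\delta$),

$$\mathbb P\big(\phi(Wy)=\phi(Wy')\big)\ge(1-c\sqrt\delta-\delta)^n. \tag{10}$$

### B.2 Comparison with the input law

The total variation distance between $\mathcal N(m,\sigma^2)$ and $\mathcal N(0,1)$ is $O(|m|+|\sigma^2-1|)$, and $\phi(G)$ takes each value in $S$ with positive probability. Multiplying over coordinates, for $u\sim\mathcal N(m,\sigma^2I_n)$ we obtain

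$$\operatorname{Law}(\phi(u))\le e^{cn(\|m\|+|\sigma^2-1|)}\,\nu. \tag{11}$$

If $m=0$ and $\sigma\to1$, then likewise $\operatorname{Law}(\phi(u))\ge e^{-o(n)}\nu$.

### B.3 Norms and correlations over long times

Take two independent inputs from $\nu$. Let $d_l$ be the sup-norm distance of $(\|x^{(l)}\|^2,\|x'^{(l)}\|^2,\langle x^{(l)},x'^{(l)}\rangle)$ from $(1,1,0)$. The conditional mean of the next triple is a smooth function of the present one near $(1,1,0)$, with Jacobian $\operatorname{diag}(\chi_q,\chi_q,\chi)$ at that point.

Hence there are $\eta_0>0$ and $\vartheta<1$ such that $d_l\le\eta_0$ implies $d_{l+1}\le\vartheta d_l+\zeta_{l+1}$. By Hoeffding's inequality, $\zeta_0=d_0$ and the fluctuations $\zeta_l$ satisfy $\mathbb P(\zeta_l>t)\le6e^{-cnt^2}$. So for $\eta\le\eta_0$,

$$\mathbb P\Big(\max_{l\le L}d_l>\eta\Big)\le6(L+1)e^{-c_1n\eta^2}. \tag{12}$$

Put $\lambda_0=\min(c_1\eta_0^2/2,\,h_\infty)$. With probability $1-o(1)$ we have $d_s\le\sum_{l\le s}\vartheta^{s-l}\zeta_l$ for all $s\le e^{\lambda_0n}$. The sum has mean $O(n^{-1/2})$. Thus $\mathbb P(d_s>n^{-1/4})\to0$ uniformly in $s\le e^{\lambda_0n}$.

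We write $\mathcal S_\eta=\{y\in S^n:|\|y\|^2-1|\le\eta\}$.

## C Networks of fixed depth

Let $\mathcal Z_K^\delta=\nu\{y:\|f_K(y)-x^{(K)}\|\le\delta\}$, so that $H_K=-\mathbb E\log\mathcal Z_K^0$.

**Lemma 3.** *(a) For fixed $K$, $H_K/n\to h_K$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$, independent of $K$, with the following property. For each $K$ there is $c>0$ such that, with probability $1-O(e^{-cn})$,*

$$e^{-n(h_K+\varepsilon)}\le\mathcal Z_K^0\le\mathcal Z_K^\delta\le e^{-n(h_K-\varepsilon)}.$$

*Proof of (a).* The case $K=0$ is immediate, so let $K\ge1$. Take a smooth $\tau$-modification $\phi^\tau$ with $\mathbb E\phi^\tau(G)^2=1$. One exists by interpolating between modifications that are close to $0$, and close to $\bar\phi$, near the jumps. A superscript $\tau$ refers to this activation, with the input law still $\nu$. For a standard Gaussian vector $\mathbf Z$, put

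$$I_l(\beta)=\tfrac1nI\big(x^{(0)};\sqrt\beta x^{(l)}+\mathbf Z\mid W\big).$$

We use Theorem 1.1 of [10]. It applies to Gaussian weights, bounded nonzero i.i.d. inputs, and bounded nonzero smooth activations with bounded derivatives. (The input bound $1$ assumed there is removed by rescaling the first activation.) Their free energy is $-I_l-\frac12$ and their $\Psi_l$ is $-J-\frac12$. For equal widths and unit second moments, the theorem states that $I_l^\tau\to i_l^\tau$, where $i_0^\tau=J(0,\cdot)$ and

$$i^\tau_l(\beta)=\inf_{r\ge0,\ p\in[0,1]}\ \sup_{s\ge0,\ q\in[0,1]}\Big[i^\tau_{l-1}(s)-\frac s2(1-p)+J^\tau(q,\beta)+\frac r2(q-p)\Big].$$

By [17], each $i_l^\tau$ is concave with slopes in $[0,\frac12]$. Legendre duality in $(s,p)$ therefore gives

$$i^\tau_l(\beta)=\inf_{r\ge0}\big[i^\tau_{l-1}(r)+A^\tau(r,\beta)\big],\qquad A^\tau(r,\beta)=\sup_q\Big[J^\tau(q,\beta)-\frac r2(1-q)\Big]. \tag{13}$$

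Define $A$ and $i_l$ by (13) with $J$ in place of $J^\tau$.

*Removing the smoothing.* By (9), $J^\tau(q,\beta)\to J(q,\beta)$ as $\tau\to0$. The convergence is uniform in $q$, since the functions are monotone and the limit is continuous. Hence $A^\tau(\cdot,\beta)\to A(\cdot,\beta)$ uniformly.

Since $A^\tau\ge0$ and $i^\tau_{l-1}$ is nondecreasing, restricting (13) to $r\le r_0$ changes the infimum by at most $A^\tau(r_0,\beta)$. Moreover $A(r_0,\beta)\to0$ as $r_0\to\infty$, because $J(1,\beta)=0$. By induction, using the uniform Lipschitz bound, $i_l^\tau\to i_l$ locally uniformly.

On the other hand,

$$I_K(\beta)=-\frac1n\mathbb E\log\int\exp\Big(\sqrt\beta\,\mathbf Z\cdot(f_K(y)-x^{(K)})-\frac\beta2|f_K(y)-x^{(K)}|^2\Big)d\nu(y).$$

By Lemma 2, for small $\tau$ we have $\max_y\|f_K^\tau(y)-f_K(y)\|\le\delta$ with probability $1-O(e^{-n})$. Smoothing then changes the exponent by $O(\delta n(1+\|\mathbf Z\|))$, uniformly in $y$. It always changes it by $O(n(1+\|\mathbf Z\|))$. Letting $n\to\infty$ and then $\tau\to0$ gives $I_K(\beta)\to i_K(\beta)$.

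*Solving the recursion.* By Lemma 1(a) and duality in each variable,

$$J(q,\beta)=\inf_{r\ge0}\Big[A(r,\beta)+\frac r2(1-q)\Big]=\inf_{q'\in[0,1]}\Big[\Lambda(q,q')+\frac\beta2(1-q')\Big].$$

Let $\Gamma_l(q)$ be the infimum in (4) over paths ending at $q_l=q$. Starting from $i_0(\beta)=\inf_{q'}[\Gamma_0(q')+\frac\beta2(1-q')]$, these two identities give inductively

$$i_l(\beta)=\inf_q\big[\Gamma_{l-1}(q)+J(q,\beta)\big]=\inf_{q'}\Big[\Gamma_l(q')+\frac\beta2(1-q')\Big].$$

Finally let $\beta\to\infty$. By Fano's inequality in each coordinate, $H_K/n-I_K(\beta)\to0$ uniformly in $n$, and $\Lambda(q,1)-J(q,\beta)\to0$ uniformly in $q$. Hence $H_K/n\to\Gamma_K(1)=h_K$.

*Proof of (b).* Let $\varepsilon'=\varepsilon/10$. Choose $\delta$ so that each point of $S^n$ has at most $e^{\varepsilon'n}$ points of $S^n$ within distance $\delta$. Then

$$\mathbb E\big[\mathcal Z_K^\delta/\mathcal Z_K^0\mid W\big]=\sum_{y:\,\nu_K(y)>0}\nu_K\{y':\|y'-y\|\le\delta\}\le e^{\varepsilon'n}.$$

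Write $x^{(0)}=\phi(g)$, so that $\omega=(g,\sqrt nW_1,\dots,\sqrt nW_K)$ is a standard Gaussian vector. By Markov's inequality and Lemma 2, there are $\tau>0$ and an event $\mathcal G$ of probability $1-O(e^{-cn})$ on which both of the following hold:

- $\mathcal Z_K^\delta\le e^{2\varepsilon'n}\mathcal Z_K^0$.
- Replacing $\omega$ by any $\omega'$ with $|\omega'-\omega|\le\tau\sqrt n$ moves $x^{(K)}$ and every $f_K(y)$ by at most $\delta/2$.

For such a pair, $\mathcal Z_K^0(\omega')\le\mathcal Z_K^\delta(\omega)\le e^{2\varepsilon'n}\mathcal Z_K^0(\omega)$. So $F=\frac1n\log\mathcal Z_K^0$ differs by at most $2\varepsilon'$ between any two points of $\mathcal G$ at distance at most $\tau\sqrt n$.

Let $m$ be a median of $F$. For large $n$, the sets $\mathcal G\cap\{F\le m\}$ and $\mathcal G\cap\{F\ge m\}$ each have probability at least $\frac13$. By Gaussian concentration, with probability $1-O(e^{-cn})$ the point $\omega$ lies in $\mathcal G$ and within $\tau\sqrt n$ of both sets, and then $|F-m|\le2\varepsilon'$. Since $F$ is bounded, part (a) gives $|m+h_K|\le3\varepsilon'$ for large $n$. Together with the first property of $\mathcal G$, this proves (b). ∎

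## D Proof of Theorem 1, parts (i) and (ii)

For every fixed $K$ we eventually have $H_L\le H_K$. Hence $\limsup H_L/n\le h_\infty$.

**Parameters.** By (12), we can choose $\eta=\eta_n\to0$ so that the event $\mathcal T=\{x^{(l)}\in\mathcal S_\eta\text{ for all }l\le L\}$ has probability $1-o(1)$. Let $x'$ be the trajectory of an independent input, $\mathcal T'$ the corresponding event, and $C_l$ the cosine between $x^{(l)}$ and $x'^{(l)}$.

Fix $\varepsilon>0$ and take $\delta$ from Lemma 3(b). Choose a small $a>0$ with $3a\le\delta^2$. How small $a$ must be is specified in Case 3 and does not depend on $K$. There is $\gamma>0$ such that $|\mathcal M(C)|\le|C|-2\gamma$ whenever $a\le|C|\le1-a$. Finally choose $K$ with $\gamma K\ge2$ and $\gamma^2K\ge8\bar\phi^4\log N$.

**A good event.** Let $f_{s,t}$ be the map from layer $s$ to layer $t$, and put

$$\mathcal Z_{s,t}=\nu\{y:\|f_{s,t}(y)-x^{(t)}\|\le\delta\}.$$

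The state $x^{(s)}$ is independent of $f_{s,t}$. By (11), its conditional law given $x^{(s-1)}\in\mathcal S_\eta$ is at most $e^{o(n)}\nu$. Let $\mathcal E$ be the event that $\mathcal T$ holds, that $\|W_lx^{(l-1)}\|\le2$ for all $l\le L$, and that

$$\mathcal Z_{s,t}\le e^{-n(h_\infty-\varepsilon)}\quad\text{for all }0\le s\le t\le\min(s+K,L).$$

Lemma 3(b), the chi-square tail bound and a union bound over $e^{o(n)}$ events give $\mathbb P(\mathcal E)\to1$. We claim that, for large $n$,

$$\mathbb P\big(\mathcal E\cap\mathcal T'\cap\{x^{(L)}=x'^{(L)}\}\big)\le e^{-n(h_\infty-3\varepsilon)}. \tag{14}$$

On this event, let $t$ be the first layer with $|C_t|\ge1-a$. Then one of $\pm x'^{(t)}$ is within $\delta$ of $x^{(t)}$. Almost surely the layer maps are odd on $S^n$, and $\nu$ is symmetric, so allowing both signs costs a factor $2$.

*Case 1: $t\le K$.* Averaging over $x'^{(0)}$ and using the bounds on $\mathcal Z_{0,t}$, the contribution is at most $2(K+1)e^{-n(h_\infty-\varepsilon)}$.

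*Case 2: $t>K$, and $|C_l|\ge a$ for all $t-K\le l<t$.* Let $\zeta_{l+1}$ now denote $\langle x^{(l+1)},x'^{(l+1)}\rangle$ minus its conditional mean given layer $l$. On $\mathcal T\cap\mathcal T'$ we have $C_{l+1}=\mathcal M(C_l)+\zeta_{l+1}+o(1)$ in this window. Hence $|C_{l+1}|\le|C_l|-\gamma+|\zeta_{l+1}|$, and

$$\sum_{l=t-K+1}^t|\zeta_l|\ge\gamma K-1\ge\gamma K/2 .$$

Each $\zeta_l$ is conditionally sub-Gaussian with variance proxy $\bar\phi^4/n$. Summing the Azuma–Hoeffding bound over sign patterns and over $t$, the contribution is at most

$$2^KL\,e^{-n\gamma^2K/(8\bar\phi^4)}\le2^KL\,N^{-n}\le2^KL\,e^{-nh_\infty}.$$

*Case 3: $t>K$, and $|C_s|<a$ for some $t-K\le s<t$.* Fix $s$ and $t$. Condition on both inputs, on all matrices except $W_{s+1}$, and on $z=W_{s+1}x^{(s)}$. This determines the whole trajectory of $x$, the state $x'^{(s)}$, and $\mathcal Z_{s+1,t}$. We may therefore restrict to the event that

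$$x^{(s)},x'^{(s)}\in\mathcal S_\eta,\qquad |C_s|<a,\qquad\|z\|\le2,\qquad\mathcal Z_{s+1,t}\le e^{-n(h_\infty-\varepsilon)}.$$

Conditionally, $W_{s+1}x'^{(s)}$ is Gaussian with mean $C_sz\,\|x'^{(s)}\|/\|x^{(s)}\|$ and covariance $(1-C_s^2)\|x'^{(s)}\|^2I_n$. By (11), if $a$ is small enough in terms of $\varepsilon$ and $\phi$, the conditional law of $x'^{(s+1)}$ is at most $e^{\varepsilon n}\nu$. So the conditional probability that one of $\pm x'^{(t)}$ is within $\delta$ of $x^{(t)}$ is at most $2e^{\varepsilon n}\mathcal Z_{s+1,t}$. The total contribution is at most $2KL\,e^{-n(h_\infty-2\varepsilon)}$.

Since $L=e^{o(n)}$, the three cases prove (14).

**Part (i).** Let $p=\mathbb P(\mathcal T',\,x'^{(L)}=x^{(L)}\mid x^{(0)},W)$. By (14) and Markov's inequality, $p\le e^{-n(h_\infty-4\varepsilon)}$ with probability $1-o(1)$. Therefore

$$H_L+\log2\ge H\big(x^{(L)},\mathbf 1_{\mathcal T}\mid W\big)\ge\mathbb E\big[\mathbf 1_{\mathcal T}\log(1/p)\big]\ge n(h_\infty-4\varepsilon)-o(n).$$

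**Part (ii).** For $R<h_\infty$, the decoder returns a member whose trajectory stays in $\mathcal S_\eta$ and ends at the observed output. By (14), it errs with probability at most $o(1)+e^{nR}e^{-n(h_\infty-3\varepsilon)}$, which vanishes for small $\varepsilon$.

For $R>h_\infty$, choose $K$ and $\varepsilon$ with $h_K+\varepsilon<R$. Outside an event of probability $o(1)$, the law of $x^{(1)}$ is at most $e^{o(n)}\nu$. By Lemma 3(b), with probability $1-o(1)$ the state $x^{(K+1)}$ has mass at least $e^{-n(h_K+\varepsilon)}$ under the image of $\nu$ by $f_{1,K+1}$. There are at most $e^{n(h_K+\varepsilon)}$ such states, and the output is a function of this state and the weights. So any decoder succeeds with probability at most $o(1)+e^{n(h_K+\varepsilon-R)}$. ∎

## E Proof of Theorem 1, part (iii)

Fix $\varepsilon>0$ and $K$ with $h_K\le h_\infty+\varepsilon$, and put $\eta=n^{-1/4}$. We say that two states *merge* if the next $K+2$ layers map them to the same state.

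**Lemma 4.** *For large $n$ the following holds. Let $x\in\mathcal S_\eta$, and let $Y\subset\mathcal S_\eta$ consist of $m\ge1$ states $y$ with $|\langle x,y\rangle|\le\eta$. Then at least one of these is true:*

*(a) the expected number of states of $Y$ that merge with another state of $Y$ is at least $m/4$;*

*(b) $x$ merges with a state of $Y$ with probability at least $m\,e^{-n(h_\infty+3\varepsilon)}$.*

*Proof.* Let $W$ be the first matrix and $f_K$ the following $K$ layers. Let $z=Wx$, let $\tilde z$ be an independent copy of $z$, and put $\tilde W=W+(\tilde z-z)x^{\mathsf T}/|x|^2$. Then $\tilde W$ has the law of $W$ and is independent of $z$. Write $\tilde y=f_K(\phi(\tilde Wy))$, and choose $\delta$ so that the right side of (10) is at least $e^{-\varepsilon n/2}$.

Call $y\in Y$ *useful* if:

- no other state of $Y$ has the same $\tilde y$;
- $\nu_K(\tilde y)\ge e^{-n(h_\infty+2\varepsilon)}$;
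- the network $(\tilde W,f_K)$ satisfies the conclusion of Lemma 2 with tolerance $\delta$.

The last two conditions hold with probability $1-o(1)$, uniformly in $y$, by (11) and Lemmas 2 and 3. If (a) fails, the expected number of useful states is therefore at least $m/2$.

The state $\phi(z)$ is independent of $(\tilde W,f_K)$ and has law at least $e^{-o(n)}\nu$. So with probability at least $\frac m2e^{-n(h_\infty+2\varepsilon)-o(n)}$, we have $f_K(\phi(z))=\tilde y$ for a useful $y$. Discard the event $\|z-\tilde z\|>c$, whose probability is below $e^{-n(h_\infty+3\varepsilon)}$ for a large constant $c$.

On what remains, $\|Wy-\tilde Wy\|\le2c\eta\to0$. The true trajectory of $y$ is thus a perturbed trajectory of the network $(\tilde W,f_K)$, and after $K+1$ layers it is within $\delta$ of the trajectory of $x$. Applying (10) to the last layer gives (b). ∎

It suffices to treat $L=\lfloor e^{\lambda n}\rfloor$. Suppose that $H_L\ge nh$ for infinitely many $n$, where $0\le h\le h_\infty$. We bound the entropy lost after any layer $s\le L$, with all estimates uniform in $s$.

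Let $\mu$ be the law of $x^{(s)}$ given the weights. The variable $-\frac1n\log\mu(x^{(s)})$ has mean at least $h$, and it exceeds $\log N+t$ with probability at most $e^{-nt}$. It therefore lies in $[h-\varepsilon,\log N+1]$ with probability bounded away from zero. By the pigeonhole principle and Appendix B.3, there are $u\ge h-\varepsilon$ and a constant $b=b(\varepsilon,N)>0$ such that

$$\mathcal A=\{y\in\mathcal S_\eta:e^{-n(u+\varepsilon)}\le\mu(y)\le e^{-nu}\}$$

satisfies $\mathbb E\mu(\mathcal A)\ge b$.

Let $\mathcal A_x=\{y\in\mathcal A:|\langle x,y\rangle|\le\eta\}$. By Appendix B.3,

$$\mathbb E\sum_{x\in\mathcal A}\mu(x)\mu(\mathcal A_x)\ge b^2-o(1).$$

Call $x\in\mathcal A$ *good* if $\mu(\mathcal A_x)\ge b^2/4$. The good states have expected mass at least $b^2/2$, and each has $|\mathcal A_x|\ge b^2e^{nu}/4$.

Condition on the first $s$ matrices and apply Lemma 4 to each good $x$, with $Y=\mathcal A_x$. If (a) holds for some good $x$, the states of $\mathcal A$ that merge with another state of $\mathcal A$ have expected mass at least $b^2e^{-\varepsilon n}/16$. Otherwise each good $x$ merges with another state of $\mathcal A$ with probability at least $\frac14b^2e^{-n(h_\infty-h+4\varepsilon)}$.

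Averaging, with probability at least $\frac1{32}b^4e^{-n(h_\infty-h+4\varepsilon)}$ the state $x^{(s)}$ lies in $\mathcal A$ and merges with another state of $\mathcal A$. Such a merger multiplies the mass of its atom by at least $1+e^{-\varepsilon n}$, and this mass never decreases along a trajectory. Hence

$$H_s-H_{s+K+2}\ge e^{-n(h_\infty-h+6\varepsilon)}.$$

Sum over $L/(K+2)$ disjoint blocks and use $H_0\le n\log N$. This gives $h\le h_\infty-\lambda+6\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## F Proof of Theorem 2

**Part (i).** Put $D=1-\chi$, $\theta=2R_\chi/K$ and $u_k=ke^{\theta(k-1)}$. Use the path $q_{K-k}=(1-Du_k)_+$ for $1\le k\le K+1$. It starts at $0$, because $Du_{K+1}=K+1$.

We have $1-\chi q_{K-k}\le D(u_k+1)$. By (5), the step that ends at $q_{K-k}$ is free if $q_{K-k}=0$, and otherwise costs at most

$$\frac12\ell\Big(\frac{u_k}{u_{k+1}+1}\Big)\le\frac12\ell\Big(e^{-\theta}\frac k{k+2}\Big)\le\frac12\ell\Big(\frac k{k+2}\Big)+\frac{\theta^2}4+\frac\theta{k+2}.$$

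Here we used $\ell(st)=\ell(s)+\ell(t)+(1-s)(1-t)$ for $s,t\le1$. The last step costs at most $H(\phi(G))+\frac12\log(2D)$. Summing over $k\le K$ gives (6), since

$$\frac12\sum_{k\ge1}\Big(\log\frac{k+2}k-\frac2{k+2}\Big)=\frac32-\gamma_E-\frac12\log2 .$$

For later use, taking $\theta=0$ and $K\ge1/D$ gives a path from $0$ to $1-D$ of cost less than $1$.

**Part (ii).** For the normalized $\psi_\Delta$ we have $1-\chi=\min_{t>0}\mathbb E(G-t\psi_\Delta(G))^2$. The function $\psi_{t\Delta}$ has the same values as $t\psi_\Delta$ and rounds to the nearest of them. For $N\ge3$ it has strictly smaller error unless $t=1$.

So at the optimum $t=1$, the spacing $\Delta$ is that of the least-squares uniform quantizer, and $1-\chi$ is its error. Hui and Neuhoff [18] proved that this quantizer satisfies

$$\Delta\sim\frac{4\sqrt{\log N}}N,\qquad \mathbb E(G-\psi_\Delta(G))^2\sim\frac{\Delta^2}{12}. \tag{15}$$

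*Admissibility.* Let $g_i=\Delta(i-N/2)$. Optimality of $t=1$ and Gaussian integration by parts give

$$\mathbb E\psi_\Delta^2=\mathbb E\,G\psi_\Delta=\Delta\sum_{i=1}^{N-1}\varphi(g_i),\qquad \tfrac12\mathbb E(G^2-1)\psi_\Delta^2=\Delta\sum_{i=1}^{N-1}g_i^2\varphi(g_i).$$

We therefore need $\Delta\sum_{i=1}^{N-1}(1-g_i^2)\varphi(g_i)>0$. By Poisson summation, the same sum over all $i\in\mathbb Z$ is $O(e^{-1/\Delta^2})$. The omitted terms are negative, and by (15) the term $i=N$ alone has size $N^{-3+o(1)}$. Thus $\chi_q<1$ for large $N$.

*Upper bound.* The value $\psi_\Delta(G)$ is a function of $\hat G$, the rounding of $G$ to the corresponding infinite grid. Adding independent uniform noise of width $\Delta$ to $\hat G$ gives a variable of differential entropy $H(\hat G)+\log\Delta$ and variance at most $(1+\Delta)^2$. Hence

$$H(\phi^*_N(G))\le\tfrac12\log(2\pi e)-\log\Delta+o(1)=R_\chi+\tfrac12\log\tfrac{\pi e}6+o(1).$$

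Since $R_\chi\sim\log N$ and $H(\phi_N^*(G))\ge R_\chi$, we get $H(\phi_N^*(G))\sim\log N$. The upper bound follows from (6).

*Lower bound.* Fix $s\in(0,\frac12)$, and take $q=1-s^2\Delta^2$ and $r=\Delta^{-2}$. With probability $2s+o(1)$, the point $\sqrt qV$ is within $s\Delta$ of a jump. Given such a $V$, the pre-activation falls on each side of that jump with probability at least $\Phi(-1)$.

The values of $\sqrt rX$ on the two sides are separated by a gap of at least $1$, because $\mathbb E\psi_\Delta^2\le1$. Comparing $\sqrt rX+Z$ with the midpoint of the gap therefore yields at least an absolute constant $c>0$ of information. Thus $h_\infty\ge\Lambda(q,q)\ge cs-s^2/2$ for large $N$, and this is positive for small $s$. ∎

## G Proof of Theorem 3

Constants in this appendix are absolute.

### G.1 The upper bound

Put $D=1-\chi$, $d_j=De^{-j}$, $q_j=1-d_j$ and $m=\lceil2T\rceil$, so that $d_m\le N^{-2}$. By Appendix F, we can reach $q_0$ at cost less than $1$. We then follow $q_0\to q_1\to\dots\to q_m\to1$. The key point is that a monotone function is nearly linear at most of these scales.

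Let $\phi$ have jumps of height $a_i$ at the points $g_i$. For a Brownian motion $B$, put $X=\phi(B_1)$ and $X_t=\mathbb E[X\mid B_t]$. Then $dX_t=M_t\,dB_t$ on $[0,1)$, where

$$M_t=\sum_i\frac{a_i}{\sqrt{1-t}}\,\varphi\Big(\frac{g_i-B_t}{\sqrt{1-t}}\Big)$$

is a continuous nonnegative martingale with $M_0=\sqrt\chi\le1$.

Let $X'$ be a copy of $X$, conditionally independent given $B_t$. The jump $g_i$ separates the two pre-activations with conditional probability $2\Phi(u)\Phi(-u)\le e^{-u^2/2}$, where $u=(g_i-B_t)/\sqrt{1-t}$. Therefore

$$\mathbb E|X-X_t|\le\mathbb E|X-X'|\le\sqrt{2\pi(1-t)}\,M_0. \tag{16}$$

We also use the maximum entropy property of the geometric law. If $\iota$ is an integer variable with $\mathbb E|\iota|\le8$ and $\mathbb P(\iota\ne0)=p$, and $H_{\rm b}$ is the binary entropy, then

$$H(\iota)\le H_{\rm b}(p)+p\log(16e/p)\le c\sqrt p. \tag{17}$$

*The last step.* Let $\iota,\iota'$ be the indices of the levels of $X,X'$, with $t=q_m$. Applying (16) with unit heights gives $\mathbb E|\iota-\iota'|\le N\sqrt{d_m}\le1$. Hence

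$$\Lambda(q_m,1)=H(\iota\mid B_{q_m},\iota')\le H(\iota-\iota')\le c .$$

*An intermediate step.* Put $U=(B_1-B_{q_j})/\sqrt{d_j}$ and define $\Xi_j$ by

$$X=X_{q_j}+\sqrt{d_j}\,(M_{q_j}U+\Xi_j).$$

By (16), $\mathbb E|\Xi_j|\le4$. Let $\epsilon_j=\mathbb E\min(1,|\Xi_j|)$, and let $\hat\Xi_j$ be the integer nearest to $\Xi_j$. Then $\mathbb E(\Xi_j-\hat\Xi_j)^2\le\epsilon_j$ and $\mathbb P(\hat\Xi_j\ne0)\le2\epsilon_j$. By (17), $H(\hat\Xi_j)\le c\sqrt{\epsilon_j}$.

Reveal $\hat\Xi_j$, apply the Gaussian capacity bound, and use $\log(1+y^2)\le c_0y$. For every $\rho\ge0$,

$$\begin{aligned}J(q_j,\rho/d_j)&\le H(\hat\Xi_j)+\tfrac12\mathbb E\log\Big(1+\rho\,\mathbb E\big[(M_{q_j}U+\Xi_j-\hat\Xi_j)^2\mid B_{q_j}\big]\Big)\\&\le c\sqrt{\epsilon_j}+\tfrac12c_0\sqrt\rho\,(1+\sqrt{\epsilon_j}).\end{aligned}$$

Subtracting $\rho/(2e)$ and maximizing over $\rho$ gives

$$\Lambda(q_j,q_{j+1})\le c\sqrt{\epsilon_j}+\frac{ec_0^2}8(1+\sqrt{\epsilon_j})^2\le\frac\kappa2+c'\sqrt{\epsilon_j}. \tag{18}$$

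*Summing the errors.* For $m\le1$ we are done, so let $m\ge2$. For any $k\ge1$,

$$\sqrt{d_j}\,\Xi_j=(X-X_{q_{j+k}})-M_{q_j}(B_1-B_{q_{j+k}})+\int_{q_j}^{q_{j+k}}(M_t-M_{q_j})\,dB_t .$$

By (16), the first two terms have total $L^1$ norm at most $4e^{-k/2}\sqrt{d_j}$.

Let $\tilde M$ be $M$ stopped on reaching a level $A>1$. By the maximal inequality, $\tilde M=M$ except with probability $1/A$. With $\tilde M$ in place of $M$, the integral has second moment at most $d_jv_j$, where $v_j=\mathbb E\tilde M_{q_{j+k}}^2-\mathbb E\tilde M_{q_j}^2$. Since $\mathbb E\tilde M_t^2\le A$, telescoping gives $\sum_jv_j\le kA$. Therefore

$$\frac1m\sum_{j<m}\epsilon_j\le4e^{-k/2}+\frac1A+\sqrt{\frac{kA}m}.$$

Take $A=m^{1/3}$ and $k=\lceil\log m\rceil$. The Cauchy–Schwarz inequality then gives $\sum_{j<m}\sqrt{\epsilon_j}=O(m^{6/7})$. Summing (18) proves (8).

### G.2 A matching staircase

Let $y_0=1.980\ldots$ attain the maximum in (7), so that $c_0=2y_0/(1+y_0^2)$. Put

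$$\theta=\frac e{1+y_0^2}=0.552\ldots,\qquad F(w)=\theta\log\Big(1+\frac{\kappa w}{\theta^2}\Big)-\kappa .$$

As a function of $\log w$, $F$ is increasing and strictly convex. Since $\kappa e/\theta^2=y_0^2$, its value and its slope at $w=e$ both equal $\kappa$. Hence

$$F(w)\ge\kappa\log w\quad\text{and}\quad F(w)\ge F(1)>0\qquad(w\ge1). \tag{19}$$

*Construction.* Let $P=N^{-\alpha/2}/\log N$, and let $b=kP$ be the largest multiple of $P$ with $\mathbb P(|G|>b)\ge P^2$. Then $b\sim2\sqrt{\log(1/P)}$ and $\mathbb P(|G|>b)\sim P^2$. Put

$$m=\lfloor(N-1)/(2k)\rfloor=N^{1-\alpha/2-o(1)}.$$

Divide $[-b,b]$ into $2k$ cells of length $P$. In each cell place $m$ jumps of height $P/m$, spaced $\theta P/m$ apart and centered in the cell. Call the interval they span a *ramp*. With $\psi(0)=0$, this defines a staircase $\psi$ with at most $N$ levels. Let $\phi=\psi/(\mathbb E\psi(G)^2)^{1/2}$.

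*Depth scale and admissibility.* Let $\psi_0$ be the identity clipped to $[-b,b]$. The difference $\psi-\psi_0$ is bounded by $P$, vanishes outside $[-b,b]$, and integrates to zero on each cell. Therefore

$$1-\chi\le\mathbb E(G-\psi(G))^2=O(P^2),$$

so $\xi\ge N^\alpha$ for large $N$, and $\mathbb E\psi^2\to1$. The antiderivative of $\psi-\psi_0$ is $O(P^2)$, so integration by parts gives

$$(1-\chi_q)\,\mathbb E\psi^2=\tfrac12\mathbb E(3-G^2)\psi_0^2+O(P^2)=b^2\,\mathbb P(|G|>b)+O(P^2).$$

This is positive for large $N$, since $b\to\infty$. Thus $\phi$ is admissible.

*The cost of a step.* Put $d_+=P^2/\log N$ and $d_-=P^2\log N/m^2$. Take $d_-\le d'\le d\le d_+$, and set $q=1-d$, $r=\kappa/d'$ and $A=(\log N)^{1/4}$. The errors below are uniform in $d$ and $d'$.

Since $A\sqrt d=o(P)$, the interval $\sqrt qV\pm A\sqrt d$ lies inside a ramp with probability $\theta+o(1)$. Fix such a $V$. On the event $E=\{|U|\le A\}$, subtracting a constant from $\sqrt rX+Z$ leaves

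$$Y=\sigma U+Z+O(\sqrt rP/m),\qquad\sigma^2=(1+o(1))\frac{\kappa d}{\theta^2d'},$$

and $\sqrt rP/m\to0$. Given $E$, the estimate $\sigma Y/(1+\sigma^2)$ of $U$ has mean square error at most $(1+o(1))/(1+\sigma^2)$. Also, given $E$, the differential entropy of $U$ is $\frac12\log(2\pi e)-o(1)$.

So, conditionally on $E$, the mutual information of $U$ and $Y$ is at least $\frac12\log(1+\sigma^2)-o(1)$. The event $E$ is determined by $U$, so the unconditional information is at least $\mathbb P(E)=1-o(1)$ times the conditional one. Averaging over $V$ and using (19),

$$2\Lambda(1-d,1-d')\ge(1-o(1))F(d/d')-o(1)\ge(1-o(1))\,\kappa\log(d/d'). \tag{20}$$

*The cost of a path.* Given any path from $0$ to $1$, project each $1-q_l$ onto $[d_-,d_+]$. The projected sequence runs from $d_+$ to $d_-$. Whenever it decreases, the original step covers the projected step, and by Lemma 1(b) it costs at least as much. Summing (20) over these steps gives

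$$h_\infty\ge(1-o(1))\frac\kappa2\log\frac{d_+}{d_-}=\big(\kappa(1-\alpha/2)-o(1)\big)\log N .$$

Conversely, $\xi\ge N^\alpha$ implies $T\le(1-\alpha/2)\log N$, so (8) gives the matching upper bound. ∎
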